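# Tight Sample Bounds for Learning $k$-CNF and $k$-Decision Lists of Fixed Width under Binomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reischuk and Zeugmann showed that the Wholist algorithm learns monomials exponentially faster on the average than in the worst case. They proposed $k$-CNF, $k$-DNF and $k$-decision lists as further targets of such an analysis. We determine how far it can be carried. Fix $k\ge2$, and let the $n$ bits of an example be independent, each equal to 1 with probability $p\le 1/2$. For each of the three classes, learning with error $\varepsilon$ and confidence $1-\delta$ takes
$$\Theta\Big(\frac1\varepsilon\Big(p^{-k}\,\ln^{k-1}\frac1\varepsilon\cdot\ln\frac{np}{\varepsilon}+\ln\frac1\delta\Big)\Big)$$
labeled examples, provided that $np$, $1/\varepsilon$ and $1/\delta$ exceed a constant and $\varepsilon\ge e^{-np/3}$. All constants depend on $k$ only. The lower bound holds for *every* learner. The upper bound is attained in polynomial time, for $k$-CNF by the Wholist algorithm itself.

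For the total number of prediction errors, the exponential gain is lost already at $k=2$. If $np$ exceeds a constant, every predictor makes $\Omega(n^k)$ expected errors on some $k$-CNF, which is the order of the worst case. Within $n^{\Theta(1)}$ rounds under the uniform distribution, however, the optimal expected number of errors is $\Theta(\ln^kn)$ for $k$-CNF and $\Theta(\ln^{k+1}n)$ for $k$-decision lists.

## 1. Introduction

A learner that receives random examples may do much better than its worst-case bounds suggest. Reischuk and Zeugmann [11] made this precise for monomials. Under a binomial distribution with constant parameter, the Wholist algorithm makes $O(\ln n)$ prediction errors on the average, against $n+1$ in the worst case. It finds an $\varepsilon$-approximation from $O((\ln n+\ln\frac1\delta)/\varepsilon)$ examples, whereas the distribution-free bound is linear in $n$. Their paper ends by suggesting the same treatment for several classes, among them $k$-CNF, $k$-DNF and $k$-decision lists.

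Earlier work gives only partial answers for these three classes. Valiant [14] and Rivest [12] showed how to learn them, and $\Omega(n^k/\varepsilon)$ examples are needed if the distribution is arbitrary [4]. Hirschberg, Pazzani and Ali [8] developed models that predict the expected error of $k$-CNF and $k$-DNF learners. Feng, Yang, Yu and Zhang [5] studied uniform *positive* examples. They showed that $O(\ln n)$ of them identify a formula with small clause overlaps under a local lemma condition, while exact identification in general needs exponentially many for $k\ge 2$. We therefore study approximation and prediction.

The closest result is the compression theorem of Lovett, Wu and Zhang [10], which strengthens that of Gopalan, Meka and Reingold [6]. For fixed $k$ and the uniform distribution, its proof approximates each $k$-decision list by one with $O(\ln^k\frac1\varepsilon)$ rules. A search through all such lists (cf. [1]) then learns with constant confidence from $O(\frac1\varepsilon\ln^k\frac1\varepsilon\cdot\ln n)$ examples. We know of no earlier lower bound that explains the powers of $\ln\frac1\varepsilon$.

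For fixed $k\ge2$ and in the parameter range of the abstract, we show that the true order under the uniform distribution is
$$\frac1\varepsilon\,\ln^{k-1}\frac1\varepsilon\cdot\ln\frac n\varepsilon .$$
This is smaller by a factor of order $\min\{\ln\frac1\varepsilon,\ln n\}$, and it is reached in polynomial time. Our bounds are also tight in $p$, from $p=1/2$ down to a constant multiple of $1/n$, where the factor $n^k$ reappears. The case $k=1$ of our construction shows that, for constant $p$ and in the same range, no learner can improve the order of the sample bound in [11, Theorem 18].

Section 3 fixes the complexity measures. Section 4 presents the algorithms and bounds their behavior by the *height* of a sample. Section 5 estimates the height of a random sample. The lower bounds follow in Sections 6 and 7.

## 2. Preliminaries

Throughout, $k\ge1$ is fixed. The constants hidden by $O$, $\Omega$ and $\Theta$ depend on $k$ only, and $C$ denotes a sufficiently large constant of this kind.

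A **concept** is a subset of $\mathcal X_n=\{0,1\}^n$. We identify a formula with the set of vectors satisfying it. A **term** is a set of at most $k$ literals on distinct variables, read as their conjunction, and its cardinality is its **width**. There are at most $(2n+1)^k$ terms, including the empty one. A family of terms is **unate** if some vector satisfies all of them.

A **$k$-DNF** is a disjunction of terms, and a **$k$-CNF** is the complement of a $k$-DNF. Thus 1-CNFs are monomials. A **$k$-decision list** is a sequence of rules $(T,a)$, where $T$ is a term and $a\in\{0,1\}$, whose last term is empty. It assigns to a vector the value of the first rule whose term is satisfied. Every $k$-CNF and every $k$-DNF is a $k$-decision list. Results for $k$-CNF carry over to $k$-DNF by exchanging the labels.

Under the **binomial distribution** $D$, the bits are independent and equal 1 with probability $p$. Our classes are closed under negating variables, so we may assume $p\le1/2$. We put $q:=1-p$ and note that
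$$4^{-p}\le q\le e^{-p}.\tag{1}$$
We always assume $np\ge3$ and put $\lambda:=\ln(np)\ge1$.

Three tail bounds will be used.

**(T1)** (Chernoff) If $X$ is a binomial random variable with $E[X]\le\mu\le s$, then $\Pr[X\ge s]\le(e\mu/s)^s$.

**(T2)** (Janson [9]) Let $\mathcal P$ be a unate family of nonempty terms, and let $Z$ count those satisfied by a random vector. Put $\mu=E[Z]$ and $\Delta=\sum D(P\cup P')$. Here $P\cup P'$ is the conjunction of all literals of $P$ and $P'$, and the sum ranges over the ordered pairs from $\mathcal P$ with a common literal, including $P=P'$. Then $\Pr[Z\le\mu/2]\le\exp(-\mu^2/(8\Delta))$.

**(T3)** (Boucheron, Lugosi and Massart [2]) Consider a property of finite sequences that is inherited by subsequences. Let $Z$ be the greatest length of a subsequence of $m$ independent random variables that has this property. Then $\Pr[Z\ge E[Z]+u]\le\exp(-u^2/(2E[Z]+2u/3))$ for all $u>0$.

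## 3. Learning Models and Complexity Measures

The vectors $b_1,b_2,\ldots$ are drawn independently from $D$ and labeled by an unknown target $c$. The first $m$ labeled examples form the **sample** $S_m$. The **error** of a hypothesis $h$ is $D(h\triangle c)$.

DEFINITION 1. *A learner* ***$(\varepsilon,\delta)$-learns*** *a class from $m$ examples if, for every target in the class, its output on $S_m$ has error at most $\varepsilon$ with probability at least $1-\delta$.*

As in [11], $\mathrm{CONV}_\varepsilon$ denotes the least $j$ such that the outputs on $S_j,S_{j+1},\ldots$ all have error at most $\varepsilon$.

In **on-line prediction**, round $t$ consists of guessing the label of $b_t$ from $S_{t-1}$ and $b_t$. We measure the expected number of wrong guesses in the first $m$ rounds.

In all lower bounds the learner may know $p$, toss coins, use arbitrary hypotheses and spend unlimited time. The bounds will be expressed in terms of
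$$\Phi(x):=p^{-k}x^{k-1}(x+\lambda),\qquad L:=\ln\frac1\varepsilon,\qquad\Lambda:=\min\Big\{np,\ \ln\Big(3+\frac{mp^k}{\lambda}\Big)\Big\}.$$

## 4. The Wholist Algorithm and Its Nested Version

The **hull** $\langle A\rangle$ of a set $A\subseteq\mathcal X_n$ consists of the vectors $b$ such that every term satisfied by $b$ is also satisfied by some member of $A$. It is the smallest $k$-CNF concept containing $A$, and $\langle\emptyset\rangle=\emptyset$.

The Wholist algorithm $\mathcal W$ for $k$-CNF, which is Valiant's elimination algorithm [14], outputs the hull of the positive examples. For decision lists we take hulls of positive and negative examples in turn. This scheme is due to Helmbold, Sloan and Warmuth [7].

***Algorithm $\mathcal{NW}$:***

> Initialize $R_0:=\mathcal X_n$.
> **for** $i=1,2,\ldots$ **do**
> &emsp;let $A_i$ be the set of examples in $R_{i-1}$ with label $i\bmod 2$;
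> &emsp;$R_i:=\langle A_i\rangle$;
> &emsp;**if** $R_i=\emptyset$ **then** leave the loop.
> Output the set of vectors of odd *depth*, where the depth of $b$ is $\max\{i\mid b\in R_i\}$.

For example, let $k=1$ and $n=3$. Suppose that $011$ and $000$ are positive, and $100$ and $001$ are negative. Then $R_1=\bar x_1$, $R_2=\{001\}$ and $R_3=\emptyset$, so the output is $\{000,010,011\}$.

DEFINITION 2. *A sequence of vectors is a* ***chain*** *if no member lies in the hull of its predecessors. The* ***height*** *$H(S)$ of a sample $S$ is the greatest length of a chain formed from vectors of $S$, taken in any order.*

The height does not depend on the labels, and subsequences of chains are chains. Each member of a chain satisfies a term that none of its predecessors satisfies, so $H(S)\le(2n+1)^k$.

The next theorem shows that the height controls $\mathcal{NW}$ regardless of how often the loop is executed.

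THEOREM 1. *Let $S$ be labeled by a $k$-decision list.*

(1) *$\mathcal{NW}$ runs in polynomial time, and its output is a $k$-decision list consistent with $S$. If the target is a $k$-CNF, then $\mathcal{NW}(S)=\mathcal W(S)$.*

(2) *There is a subsample $S^*$ of size at most $2H(S)$ such that $\mathcal{NW}(S')=\mathcal{NW}(S)$ whenever $S^*\subseteq S'\subseteq S$.*

*Proof.* Since $R_{i-1}$ is a $k$-CNF containing $A_i$, we have $R_i\subseteq R_{i-1}$.

Suppose that $R_i=R_{i+1}=R_{i+2}=R\ne\emptyset$. Then $R$ is the hull of its positive examples and also of its negative ones. Let $(T,a)$ be the first rule of the target whose term is satisfied by an example $b\in R$. All examples in $R$ satisfying $T$ have label $a$. But $b$ lies in the hull of the examples in $R$ with label $1-a$, so one of these satisfies $T$. This is a contradiction.

Hence $R_i$ shrinks at least every second step. Each time it shrinks, it becomes disjoint from a further term, so the loop ends after $O(n^k)$ steps.

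An example of depth $i$ cannot have label $(i+1)\bmod2$, since it would then lie in $A_{i+1}\subseteq R_{i+1}$. Thus the output is consistent. To write it as a decision list, enumerate for $i=1,2,\ldots$ the terms that no member of $A_i$ satisfies, and give them the value $(i-1)\bmod2$. If the target is a $k$-CNF, it contains $R_1$, and so $R_2=\emptyset$. This proves (1).

For (2), treat the two labels separately. Sort the examples with a given label by decreasing depth, and keep those that are not in the hull of their predecessors. The kept examples form a chain, and each initial segment has the same hull as its kept members.

Let $S^*$ be the union of the two chains. Every $A_i$ is an initial segment of one of the two orders, so $\langle A_i\cap S^*\rangle=R_i$. If the run on $S'$ has produced $R_{i-1}$, it next takes the hull of a set between $A_i\cap S^*$ and $A_i$, and this hull is $R_i$. Assertion (2) follows by induction. ∎

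## 5. Average-Case Analysis

### 5.1. *The Height of a Random Sample*

The proof below charges each member of a chain to a minimal term that few of its predecessors satisfy. If too many terms were charged, they would contain a well-spread family with a common core, and the core could have been charged instead. Finding such a family and applying (T2) to it is Rossman's quasi-sunflower method [13]. Its use for bounded-width formulas and the passage to unate families come from [6]. Here the family must work on the sample itself, and the charges must be graded by width.

THEOREM 2. $E[H(S_m)]=O(\Phi(\Lambda))$ *for all $m\ge1$.*

*Proof.* If $\Lambda=np$, the bound $H(S_m)\le(2n+1)^k$ suffices. Otherwise put
$$\beta:=2^{-k-3},\qquad B:=\frac4\beta\,(5k+2^k+2),\qquad\kappa:=\frac2\beta\ln\Big(2e\Big(3+\frac{mp^k}\lambda\Big)\Big)=O(\Lambda).$$
Define $\theta_k:=1$ and $\theta_j:=B^{k-j}\kappa^{k-1-j}\lambda$ for $0\le j<k$. Then $\theta_{j-1}\ge4\theta_j$. The *threshold* of a term $T$ is
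$$\tau(T):=\theta_{|T|}\,D(T)/p^k\ \ge\ 1 .$$

A *star of width* $i\ge1$ is a pair $(K,\mathcal P)$ of the following kind. The *core* $K$ is a term with $|K|\le k-i$. The *petals* form a unate family $\mathcal P$ of terms of width $i$ on variables outside $K$. With $\mu:=\sum_{P\in\mathcal P}D(P)$, we require
$$\kappa^i\le\mu\le2\kappa^i\qquad\text{and}\qquad\sum_{P\in\mathcal P,\ P\supseteq I}D(P\setminus I)\le\kappa^{i-1}\quad\text{for every term }I\neq\emptyset.\tag{2}$$
In this proof, set operations on terms refer to their literals. An *outlier* of the star is an example that satisfies $K$ and at most $\mu/2$ petals.

**Claim 1.** *With probability at least $1-ke^{-\kappa}$, every star $(K,\mathcal P)$ has fewer than $\tau(K)/2$ outliers in $S_m$.*

Fix a star of width $i$. Grouping the pairs in (T2) by $P$ and $I=P\cap P'$, we get $\Delta\le\mu\,2^i\kappa^{i-1}$ from (2). Core and petals use different variables, so an example is an outlier with probability at most $D(K)e^{-\beta\kappa}$.

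Put $s:=\tau(K)/2$ and $X_i:=\kappa^ip^{-i}\lambda$. Since $\theta_{|K|}\ge\lambda$, $D(K)\ge p^{|K|}$ and $k-|K|\ge i$, we have
$$\frac{e\,mD(K)e^{-\beta\kappa}}{s}\le\frac{2e\,mp^k}{\lambda}\,e^{-\beta\kappa}\le e^{-\beta\kappa/2}\qquad\text{and}\qquad\kappa s\ge\frac B2X_i .$$
By (T1), the star has $s$ or more outliers with probability at most $\exp(-\beta BX_i/4)$.

Now we count the stars of width $i$. There are at most $(2n+1)^k\le e^{3k\lambda/p}\le e^{3kX_i}$ cores. A star has at most $M:=2\kappa^ip^{-i}$ petals, chosen from at most $N:=(2n)^i$ terms. With $x:=(np)^{-i}\le 1$, the number of choices is at most
$$\sum_{u\le M}\binom Nu\le x^{-M}(1+x)^N\le\exp\big(iM\lambda+(2/p)^i\big)\le\exp\big((2k+2^k)X_i\big).$$
By the choice of $B$, the total failure probability is at most $\sum_{i=1}^ke^{-2X_i}\le ke^{-\kappa}$. This proves Claim 1.

Assume from now on that the event of Claim 1 holds, and let $a_1,\ldots,a_l$ be a chain in $S_m$. Let $\nu_t(T)$ count the vectors among $a_1,\ldots,a_t$ that satisfy $T$. Call $T$ *light at $t$* if $\nu_t(T)\le\tau(T)$. A term that is light at $t$ is light at all earlier times.

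The vector $a_t$ satisfies a term $T$ with $\nu_t(T)=1$, and this term is light at $t$. Choose $U_t\subseteq T$ inclusion-minimal among the terms light at $t$. Let $\mathcal G_j$ be the set of terms of width $j$ among $U_1,\ldots,U_l$.

**Claim 2.** *A term $U$ equals $U_t$ for at most $\tau(U)$ indices $t$.*

Let $t$ be the last such index. Whenever $U_{t'}=U$, the vector $a_{t'}$ satisfies $U$. So the number of indices is at most $\nu_t(U)\le\tau(U)$.

**Claim 3.** $\sum_{U\in\mathcal G_j}D(U)\le(2\kappa)^j$ *for $0\le j\le k$.*

This is clear for $j=0$. Suppose it fails for some $j\ge1$. A uniformly chosen vector satisfies a term of width $j$ with probability $2^{-j}$. Hence some unate subfamily $\mathcal G\subseteq\mathcal G_j$ has $\sum_{U\in\mathcal G}D(U)>\kappa^j$. For a term $K$, put
$$d(K):=\sum_{U\in\mathcal G,\ U\supseteq K}D(U\setminus K).$$
Choose $K$ inclusion-maximal subject to $|K|<j$ and $d(K)\ge\kappa^{j-|K|}$. This is possible because the empty term qualifies. Let $i:=j-|K|$.

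Every $K'\supsetneq K$ has $d(K')\le\kappa^{i-1}$. For $|K'|<j$ this follows from maximality, and for $|K'|\ge j$ from $d(K')\le1$. Start with the petals $U\setminus K$, where $K\subseteq U\in\mathcal G$, and delete them one at a time until $\mu\le\kappa^i+1$. Each deletion lowers $\mu$ by at most 1, so we obtain a star $(K,\mathcal P)$.

For each $P\in\mathcal P$ pick an index $t(P)$ with $U_{t(P)}=K\cup P$, and let $t$ be the least of these indices. All terms $K\cup P$ are light at $t$. Count the pairs $(t',P)$ with $t'\le t$ such that $a_{t'}$ satisfies $K\cup P$. Claim 1 gives
$$\Big(\nu_t(K)-\frac{\tau(K)}2\Big)\frac\mu2\ \le\ \sum_{P\in\mathcal P}\nu_t(K\cup P)\ \le\ \frac{\theta_jD(K)\,\mu}{p^k}\ \le\ \frac{\tau(K)\,\mu}4 .$$
Thus $K$ is light at $t$. Since $K\subsetneq U_t$, this contradicts the minimality of $U_t$ and proves Claim 3.

Claims 2 and 3 yield
$$l\ \le\ p^{-k}\sum_{j=0}^k\theta_j(2\kappa)^j\ =\ O\big(p^{-k}(\kappa^k+\kappa^{k-1}\lambda)\big)\ =\ O(\Phi(\Lambda)).$$
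The samples excluded by Claim 1 add at most $mke^{-\kappa}\le k\lambda p^{-k}\le k\,\Phi(\Lambda)$ to the expectation. ∎

### 5.2. *Sample Size and Prediction Errors*

THEOREM 3. *Let $\varepsilon,\delta\in(0,1/3]$.*

(1) *$\mathcal{NW}$ $(\varepsilon,\delta)$-learns $k$-decision lists from $m$ examples whenever $m\ge C(\Phi(L)+\ln\frac1\delta)/\varepsilon$. Moreover, $E[\mathrm{CONV}_\varepsilon]=O(\Phi(L)/\varepsilon)$ for every target.*

(2) *On every $k$-CNF, $\mathcal W$ makes $O(\Phi(\Lambda))$ expected prediction errors in $m$ rounds.*

(3) *If $\Lambda<np$, then on every $k$-decision list, $\mathcal{NW}$ makes $O(\Lambda\,\Phi(\Lambda))$ expected prediction errors in $m$ rounds.*

*Proof.* (1) Consider any $m=\rho\,\Phi(L)/\varepsilon$ with $\rho\ge C$. Then $mp^k/\lambda\le2\rho L^k/\varepsilon$, and so $\Lambda=O(L\ln\rho)$. Theorem 2 gives
$$E[H(S_m)]=O(\ln^k\rho)\cdot\Phi(L)\le\varepsilon m/32 .$$
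By (T3) with $u=\varepsilon m/32$, we have $H(S_m)<\varepsilon m/16$ except with probability $e^{-\varepsilon m/100}$. In that case $|S^*|\le d:=\lfloor\varepsilon m/8\rfloor$.

We continue with the block argument of Bousquet et al. [3]. Split the sample into $2d$ blocks of size at least $\lfloor m/(2d)\rfloor$. Some $d$ blocks contain $S^*$. By Theorem 1, the output on these blocks equals $\mathcal{NW}(S_m)$, so it is consistent with the other blocks.

For a fixed choice of $d$ blocks, the others contain at least $m/2-d\ge3m/8$ independent examples. An output of error above $\varepsilon$ is consistent with them with probability at most $e^{-3\varepsilon m/8}$. Altogether, $\mathcal{NW}(S_m)$ has error above $\varepsilon$ with probability at most
$$e^{-\varepsilon m/100}+4^de^{-3\varepsilon m/8}\le2e^{-\varepsilon m/100}.$$
This gives the sample bound. With $m_1:=\lceil C\Phi(L)/\varepsilon\rceil$ and $\Phi(L)\ge L$, it also gives
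$$E[\mathrm{CONV}_\varepsilon]\le m_1+\sum_{m\ge m_1}\sum_{t\ge m}2e^{-\varepsilon t/100}=m_1+O(1).$$

(2) $\mathcal W$ errs only on positive examples outside the hull of the earlier positive ones. These examples form a chain, so Theorem 2 applies.

(3) By Theorem 1, at most $2H(S_t)$ examples of $S_t$ are misclassified by the output on the other $t-1$ examples. By symmetry, round $t\le m$ brings an error with probability at most $2E[H(S_m)]/t$. We use the trivial bound 1 for the first $\lceil\lambda p^{-k}\rceil=O(\Phi(\Lambda))$ rounds. Over the remaining rounds, $\sum1/t\le\Lambda$. ∎

The proof of (2) remains valid if an adversary sees the $m$ vectors first and then chooses both the target and their order. Moreover, this section uses only that the bits are independent and that every literal has probability at least $p$. Theorems 2 and 3 therefore hold for all such product distributions.

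## 6. Lower Bounds for the Sample Size

From now on let $np\ge C$. We will cut out many disjoint cells of equal probability and hide independent information in each. The first lemma is a local form of the packing argument of Benedek and Itai [1].

LEMMA 1. *Let $R\subseteq\mathcal X_n$, and let $J\ge1$ be an integer. Suppose the target $c$ is drawn uniformly from $2^J$ concepts that agree outside $R$ and pairwise differ on sets of probability at least $\gamma D(R)$. If $t\cdot D(R)\le J/2$, the output $h$ of any learner on $S_t$ satisfies*
$$E[D(R\cap(h\triangle c))]\ge\gamma D(R)/8 .$$

*Proof.* By Markov's inequality, with probability at least $1/2$ fewer than $J$ of the vectors fall into $R$. Fix such vectors and the learner's coins. At most $2^{J-1}$ labelings can occur, and hence at most $2^{J-1}$ outputs. Each output has error below $\gamma D(R)/2$ on $R$ for at most one of the concepts. So at least half of the targets cause an error of at least $\gamma D(R)/2$ on $R$. ∎

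Next we need many monomials that are far apart. Put
$$w:=\lfloor1/p\rfloor,\qquad v:=\lfloor\sqrt{np}\rfloor,\qquad J_0:=\Big\lfloor\frac w2\log_2\frac v4\Big\rfloor=\Theta(\lambda/p).$$
Since $1/2\le pw\le1$, inequality (1) gives $1/4\le q^w\le e^{-1/2}<2/3$.

LEMMA 2. *On any $wv$ variables there are $2^{J_0}$ monomials, each consisting of $w$ negative literals, such that $D(M\wedge\neg M')\ge1/20$ for any two distinct ones $M$ and $M'$.*

*Proof.* Form $w$ groups of $v$ variables. A word in $\{1,\ldots,v\}^w$ selects one variable from each group, and hence a monomial. At most $2^wv^{w/2}$ words have Hamming distance below $w/2$ from a given word. A greedy choice therefore yields at least $(v/4)^{w/2}$ words with pairwise distance at least $w/2$. For two of them,
$$D(M\wedge\neg M')\ge q^w(1-q^{w/2})\ge(1-e^{-1/4})/4>1/20 .\qquad∎$$

**Frames and cells.** Let $g\in\{k-1,k\}$, where only $g=0$ is allowed if $k=1$. Let $z$ be an integer with $0\le z\le z_{\max}:=\lfloor n/2\rfloor-k$, and put $r:=1+\lfloor z/k\rfloor\ge(z+1)/k$.

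Reserve $g$ disjoint blocks of $r$ variables, and $z-g(r-1)$ padding variables. These are $z+g$ variables in all, so at least $n/2$ variables remain *free*. The **frame** $F$ states that all padding variables are 0 and that no block contains two 1's. It is a 2-CNF, and it is a monomial if $g=0$.

Selecting one variable from each block gives a term $T_Q$ of $g$ positive literals and a **cell** $Q=F\wedge T_Q$. The $r^g$ cells are pairwise disjoint and do not depend on the free variables. The probability of one cell and the total probability of the cells are
$$\alpha:=p^gq^z\qquad\text{and}\qquad\sigma:=r^g\alpha=(rp)^gq^z .$$
Our targets have the form
$$c=F\wedge\bigwedge_Q\,(T_Q\to M_Q),$$
where the $M_Q$ are chosen independently and uniformly from $2^J$ possibilities. We use two families.

- **Family I** has $g=k-1$ and $J=J_0$. Here $M_Q$ is one of the monomials of Lemma 2, on a fixed set of $wv\le n/2$ free variables.
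- **Family II**, for $k\ge2$, has $g=k$ and $J=1$. Here $M_Q$ is TRUE or FALSE. The cells play the part of the shattered points in [4].

In both cases $c$ is a $k$-CNF. Changing one $M_Q$ alters $c$ only inside $Q$, and there on a set of probability at least $\alpha/20$. We apply Lemma 1 to each cell, with the other choices fixed, and sum over the cells. For every learner that sees $t$ examples, this gives:
$$\text{if }\ t\alpha\le J/2,\ \text{ then the expected error within the cells is at least }\ \sigma/160.\tag{3}$$

THEOREM 4. *Let $np\ge C$, $e^{-np/3}\le\varepsilon\le1/C$ and $\delta\le1/C$. If a learner $(\varepsilon,\delta)$-learns $k$-CNF from $m$ examples, then*
$$m=\Omega\Big(\frac{\Phi(L)+\ln(1/\delta)}\varepsilon\Big)\ \text{ for }k\ge2,\qquad m=\Omega\Big(\frac{\lambda/p+\ln(1/\delta)}\varepsilon\Big)\ \text{ for }k=1 .$$

*Proof.* Take either family and regard $\sigma$ as a function of $z$. Let $z_0:=\lceil k/p\rceil\le z_{\max}$. For $z\ge z_0$ we have $rp\ge1$, so $\sigma(z)\ge4^{-pz}$ by (1). In particular,
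$$\sigma(z_0)\ge4^{-k-1}\ge320\,\varepsilon,\qquad\text{whereas}\qquad\sigma(z_{\max})\le(np)^ke^{-p(n/2-k-1)}<\varepsilon .$$
Choose the largest $z\in[z_0,z_{\max}]$ with $\sigma(z)\ge320\,\varepsilon$. Since $z<z_{\max}$ and $\sigma(z+1)\ge\sigma(z)/2$, we have $\sigma<640\,\varepsilon$. Thus $4^{-pz}<640\,\varepsilon$, and therefore $r=\Omega(L/p)$.

Suppose that $m\alpha\le J/2$. The error within the cells never exceeds $\sigma$. By (3), it exceeds $\sigma/320\ge\varepsilon$ with probability at least $1/320>\delta$. The same then holds for some fixed target, which is a contradiction. Consequently,
$$m>\frac J{2\alpha}=\frac{Jr^g}{2\sigma}=\Omega\Big(\frac J\varepsilon\Big(\frac Lp\Big)^g\Big).$$
Family I gives $\Omega(p^{-k}L^{k-1}\lambda/\varepsilon)$, and Family II gives $\Omega(p^{-k}L^k/\varepsilon)$.

The term in $\delta$ follows from the usual two-concept argument (cf. [4]). Since $q^n\le\varepsilon$ and $q\ge1/2$, some monomial of negative literals has probability in $(2\varepsilon,4\varepsilon]$. No hypothesis has error at most $\varepsilon$ for both this monomial and FALSE. The two concepts label the sample alike with probability at least $(1-4\varepsilon)^m$. Hence $2\delta\ge(1-4\varepsilon)^m$, that is, $m=\Omega(\ln(1/\delta)/\varepsilon)$. The largest of these bounds is at least a third of their sum. ∎

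COROLLARY 5. *Let $k\ge2$, and let the parameters be as in Theorem 4. For each of $k$-CNF, $k$-DNF and $k$-decision lists, the optimal sample size is $\Theta((\Phi(L)+\ln\frac1\delta)/\varepsilon)$. The optimal value of $E[\mathrm{CONV}_\varepsilon]$ on the hardest target is $\Theta(\Phi(L)/\varepsilon)$.*

*Proof.* Combine Theorems 3 and 4. For the last lower bound, suppose $E[\mathrm{CONV}_\varepsilon]\le u$ for all targets. By Markov's inequality, the learner then $(\varepsilon,1/C)$-learns the class from $\lceil Cu\rceil$ examples. ∎

## 7. Lower Bounds for On-line Prediction

With its coins fixed, a predictor that has seen $t$ examples defines a hypothesis. Its probability of erring in round $t+1$ is the expected error of this hypothesis, so Lemma 1 and (3) apply.

THEOREM 6. *Let $np\ge C$ and $m\ge C\lambda p^{-k}$. For every predictor there is a $k$-CNF on which the expected number of errors in $m$ rounds is $\Omega(\Phi(\Lambda))$ if $k\ge2$, and $\Omega(\lambda/p)$ if $k=1$.*

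*Proof.* In both families $J/p^g=O(\lambda p^{-k})$, so $m\alpha\ge J/2$ holds for $z=0$. Choose the largest $z\le z_{\max}$ for which it holds. By (3), each of the first $\lceil J/(2\alpha)\rceil\le m$ predictions is wrong with probability at least $\sigma/160$. The expected number of errors is thus at least $Jr^g/320$.

If $z=z_{\max}$, then $r=\Omega(n)=\Omega(\Lambda/p)$. Otherwise
$$4^{-p(z+1)}\le q^{z+1}<\frac J{2mp^g}=O\Big(\frac\lambda{mp^k}\Big),$$
which again gives $r=\Omega(\Lambda/p)$. So Family I forces $\Omega(p^{-k}\Lambda^{k-1}\lambda)$ errors, and Family II forces $\Omega(p^{-k}\Lambda^k)$ errors. ∎

For $k\ge2$, Theorem 3 now shows that $\mathcal W$ is optimal up to a constant factor for all these $m$. For large $m$ we have $\Lambda=np$, which yields the following.

COROLLARY 7. *Let $k\ge2$ and $np\ge C$. For every predictor there is a $k$-CNF on which the expected total number of errors is $\Omega(n^k)$. On the other hand, $\mathcal W$ makes $O(n^k)$ errors on every sequence of examples labeled by a $k$-CNF.*

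Decision lists have the same sample complexity as $k$-CNF, but they are harder to predict. A list can hide new information at every scale of probability within a single cell.

THEOREM 8. *Let $k\ge1$, $np\ge C$, $m\ge C\lambda p^{-k}$ and $\Lambda\le\sqrt{np}$. For every predictor there is a $k$-decision list on which the expected number of errors in $m$ rounds is $\Omega(p^{-k}\Lambda^k\lambda)$.*

*Proof.* Put $\ell:=\lfloor\Lambda/8\rfloor\ge3$. Take the frame with $g=k-1$ and $z=w\ell\le z_{\max}$, so that $r=\Omega(\Lambda/p)$. Since $\ell wv\le n/8$, the free variables contain $\ell$ disjoint pools of size $wv$. For every cell $Q$ and every $j\le\ell$, draw $M_{Q,j}$ independently and uniformly from the monomials of Lemma 2 on pool $j$.

The target list first rejects all vectors that violate $F$. Then, for each $Q$ and $j=1,\ldots,\ell$, it has a rule $(T_Q\wedge y,\ j\bmod2)$ for every variable $y$ of $M_{Q,j}$. The default value is 0. Inside $Q$, the list thus returns the parity of the first $j$ for which $M_{Q,j}$ is false, if there is one.

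Let $j<\ell$, and fix all choices except $M_{Q,j}$. The remaining targets agree outside the region
$$Q\wedge M_{Q,1}\wedge\cdots\wedge M_{Q,j-1},$$
which has probability $\alpha_j:=\alpha q^{w(j-1)}$. Within this region, two choices $M$ and $M'$ give different values on $M\wedge\neg M'\wedge\neg M_{Q,j+1}$. This part has probability at least $\alpha_j/60$.

Put $t_j:=J_0/(2\alpha_j)$. By Lemma 1, summed over the cells, a prediction based on $t\le t_j$ examples is wrong with probability at least $r^{k-1}\alpha_j/480$.

For $2\le j<\ell$ we have $t_{j-1}\le\frac23t_j$ and $t_j\ge J_0/2\ge12$. So the interval $(t_{j-1},t_j]$ contains at least $t_j/4$ integers $t$. The corresponding rounds $t+1$ contribute at least $r^{k-1}J_0/3840$ expected errors. All of them lie among the first $m$ rounds, because
$$t_{\ell-1}\le\frac{J_0\,16^\ell}{2p^{k-1}}=O\Big(\lambda p^{-k}\sqrt{3+mp^k/\lambda}\,\Big)<m .$$
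The $\ell-2$ intervals are disjoint, so the total is $\Omega(\ell\,r^{k-1}J_0)=\Omega(p^{-k}\Lambda^k\lambda)$. ∎

This matches Theorem 3(3) whenever $\Lambda=O(\lambda)$. In particular, let $p=1/2$ and $m=n^{\Theta(1)}$. Then the optimal expected number of errors is $\Theta(\ln^kn)$ for $k$-CNF and $\Theta(\ln^{k+1}n)$ for $k$-decision lists.

## 8. Conclusions

The two average-case gains that Reischuk and Zeugmann found for monomials behave differently for fixed width $k\ge2$. For constant $p$ and $\varepsilon$, the sample size stays logarithmic in $n$. In the range of Corollary 5, each further unit of width multiplies its main term by $\ln(1/\varepsilon)/p$, up to constants. The gain in the total number of prediction errors disappears, and no other algorithm can restore it.

Several questions remain open. We have not optimized the dependence of the constants on $k$, and for growing $k$ the bound derived from [10] can be better than ours. For decision lists, our prediction bounds do not match once $\Lambda$ is much larger than $\lambda$. Finally, [11] also lists $k$-term DNF. These concepts are $k$-CNFs, so our upper bounds apply to them, but our lower bound constructions do not.
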